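\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\al{{\alpha}}
\def\be{{\beta}}
\def\ga{{\gamma}}
\def\de{{\delta}}
\def\La{{\Lambda}}
\def\Th{{\Theta}}
\def\Ga{{\Gamma}}
\def\bd{{\boldsymbol d}}
\def\p{{\boldsymbol p}}
\def\q{{\boldsymbol q}}
\def\X{{\boldsymbol X}}
\def\Y{{\boldsymbol Y}}
\def\Z{{\boldsymbol Z}}
\def\bde{{\boldsymbol\delta}}
\def\brho{{\boldsymbol\rho}}
\def\pbh{{\hat{\boldsymbol p}}}
\def\Bin{{\rm Bin}}
\def\Mult{{\rm Multin}}
\def\Dir{{\rm Dir}}

\begin{document}
\title{Minimax Estimation of Multinomial Cell Probabilities under the Entropy Loss with and without Aggregated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
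\maketitle

\begin{abstract}
We study minimax estimation of a table of probabilities under the entropy loss, on the basis of $N$ fully classified observations and $N'$ observations classified by rows only. The parameter space is the whole simplex. We determine the minimax risk through order $N^{-2}$, uniformly in $N'$, and prove that the remainder is of exact order $N^{-2-1/\sqrt6}$. This identifies the least favorable priors and the minimax estimators asymptotically. The limiting prior is a product of Dirichlet distributions. Its parameter within rows is $1+1/\sqrt6$, and its parameter between rows increases with $N'/N$. The results include the ordinary multinomial problem, in which the second-order term was known only for a truncated simplex.

\par\vspace{4mm}
{\it Key words and phrases:\ aggregated data, entropy loss, least favorable prior, minimaxity, multinomial distribution.}
\end{abstract}

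\section{Introduction}
\label{sec:introduction}
Estimation of multinomial probabilities under the entropy loss is a basic problem in both decision theory and information theory. Krichevskiy (1998) showed that adding a constant to every count does not give an asymptotically minimax estimator, because of the behavior of the risk near the boundary of the simplex. By treating small counts separately, Braess et al. (2002) and Braess and Sauer (2004) proved that the minimax risk for $k$ cells and $N$ observations is $(k-1)/(2N)+o(N^{-1})$. See Bondaschi and Gastpar (2026) for recent first-order results on the related problem of batch prediction.

Hamura (2022) added a second sample which is classified only by rows. He gave conditions under which this sample improves the Bayes estimator for the Jeffreys prior, and he left open whether a minimax estimator can be found under the entropy loss. For the same sampling scheme, Erol and Zheng (2024) obtained the leading term of the minimax risk when the second sample is much larger than the first and the probabilities are bounded away from zero.

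The leading term does not tell us what the minimax estimator or the least favorable prior is, since in the interior of the simplex a smooth prior affects the risk only at order $N^{-2}$. This is in contrast to the cumulative risk, for which the Jeffreys prior is asymptotically least favorable (Clarke and Barron (1994)). Least favorable priors for the present loss are latent information priors in the sense of Komaki (2011). The work closest to ours is Komaki (2012), who found that the Dirichlet prior with parameter $1+1/\sqrt6$ is minimax through order $N^{-2}$ if all probabilities are required to exceed a suitable $\varepsilon_N$ with $N\varepsilon_N\to\infty$. The restriction is essential for his estimator, whose risk at a vertex is asymptotically about $2.8$ times the minimax risk.

In this paper, we solve the second-order problem on the whole simplex, with an arbitrary number of aggregated observations. Without such observations, the minimax risk is
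\begin{align}
{k-1\over 2N}-{(k-1)\{1+(7+2\sqrt6)k\}\over 12N^2}+\epsilon_N,\qquad \epsilon_N\asymp N^{-2-1/\sqrt6}. \label{eq:intro}
\end{align}
Thus Komaki's coefficient remains valid, and the boundary contributes a positive term with an irrational exponent. With aggregated observations, we obtain an expansion with a remainder of the same order. We then find the limit of the least favorable priors and show that every minimax estimator is close to an explicit Bayes estimator. This estimator has the same form as that of Hamura (2022), but its pseudo-count for the rows depends on the ratio of the sample sizes.

Our proofs reduce the risk bounds to first-order difference inequalities for count-dependent pseudo-counts. The special treatment of the counts $0$ and $1$ is due to Braess and Sauer (2004), and cell-by-cell risk bounds were also used by Paninski (2004). The use of the digamma function is familiar from entropy estimation (Grassberger (1988)). Our difference inequalities are discrete relatives of the differential equations in the second-order minimax theory of Levit (1980) and Bickel (1981).

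\section{Main Results}
\label{sec:results}
\subsection{The problem}
\label{subsec:problem}
Consider a table with $m\ge2$ rows and $n\ge1$ columns. Its cell probabilities $\p=(p_{i,j})$ range over the closed simplex $\Th$. Let $q_i=\sum_{j=1}^np_{i,j}$ and $\q=(q_i)_{i=1}^m$, and let $\brho_i=(p_{i,j}/q_i)_{j=1}^n$ when $q_i>0$. We observe independent vectors
\begin{align*}
\X=(X_{i,j})\sim\Mult(N,\p),\qquad \Y=(Y_i)\sim\Mult(N',\q),
\end{align*}
where $N'\ge0$. Put
\begin{align*}
X_i=\sum_{j=1}^nX_{i,j},\qquad Z_i=X_i+Y_i,\qquad T=N+N',\qquad M=T+1,\qquad \tau={M\over N+1},
\end{align*}
so that $\Z=(Z_i)\sim\Mult(T,\q)$. The entropy loss of $\bd\in\Th$ is $L(\bd,\p)=\sum_{i,j}p_{i,j}\log(p_{i,j}/d_{i,j})$, and we use the same symbol for probability vectors of any length. If $\bd$ has row sums $d_i$ and $d_{i,j}=d_id_{j|i}$, then
\begin{align}
L(\bd,\p)=L((d_i)_i,\q)+\sum_{i=1}^mq_iL((d_{j|i})_j,\brho_i). \label{eq:chain}
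\end{align}
The minimax risk is
\begin{align*}
R(N,N')=\inf_{\bde}\sup_{\p\in\Th}E_\p[L(\bde(\X,\Y),\p)].
\end{align*}
It is unchanged if $\Th$ is replaced by the open simplex. By compactness and the minimax theorem, minimax estimators and least favorable priors exist.

When $n=1$, we always take $N'=0$. This is the ordinary problem with $m$ cells, and we write $r_m(N)$ for its minimax risk. The letters $c$ and $C$ denote positive constants which depend only on $m$ and $n$ and may change from line to line.

\subsection{Bayes estimators and their modifications}
\label{subsec:estimators}
Let
\begin{align*}
\ga={1\over\sqrt6},\qquad \al=1+\ga,\qquad Q(b)={(b-1)^2\over2}-{1\over12},
\end{align*}
so that $Q(\al)=0$. Define
\begin{align}
a=1+\sqrt{1/6+2\tau^2Q(n\al)},\qquad\text{so that}\qquad {Q(a)\over M^2}={Q(n\al)\over(N+1)^2}. \label{eq:a}
\end{align}
If $n=1$, then $a=\al$. If $n\ge2$, then $a\ge n\al>2$, $a\asymp\tau$, and $Q(a)\asymp\tau^2$.

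Let $\Pi_a$ be the prior under which $\q\sim\Dir(a,\dots,a)$ and $\brho_1,\dots,\brho_m\sim\Dir(\al,\dots,\al)$ are independent. Its Bayes estimator is the posterior mean $\pbh$, given by
\begin{align}
\hat p_{i,j}={X_i+Y_i+a\over N+N'+ma}\,{X_{i,j}+\al\over X_i+n\al}. \label{eq:bayes}
\end{align}
We denote its Bayes risk by $\underline R(N,N')$, and by $\underline r_m(N)$ when $n=1$.

We shall express risks in terms of a sample with one more observation. Let $\psi$ be the digamma function, and let
\begin{align*}
h(q)=Mq\sum_{l=M}^\infty{(1-q)^l\over l},\quad 0<q\le1,\qquad h(0)=0.
\end{align*}
Throughout, a term with a vanishing count as a factor, such as $z\psi(z)$ at $z=0$, is read as zero.

\begin{lem}
\label{lem:binomial}
Let $W\sim\Bin(M-1,q)$ and $W^+\sim\Bin(M,q)$.
\begin{itemize}
\item[{\rm(i)}] For every function $g$,
\begin{align*}
MqE[g(W)]=E[W^+g(W^+-1)],\qquad M(1-q)E[g(W)]=E[(M-W^+)g(W^+)].
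\end{align*}
\item[{\rm(ii)}] We have $Mq\log q=E[W^+\{\psi(W^+)-\psi(M)\}]-h(q)$ and $h(q)\le(1-q)^M$.
\item[{\rm(iii)}] We have $b_1P(W^+=1)-b_2P(W^+=2)\le h(q)$ whenever $b_2\ge0$ and
\begin{align}
b_1+{b_2(M-1)\over2(M+1)}\le\sqrt{2b_2(M-1)\over M}. \label{eq:b12}
\end{align}
\end{itemize}
\end{lem}

Near the boundary, the pseudo-counts in (\ref{eq:bayes}) are too large, so we let them depend on the counts. For $\be\colon\{0,\dots,M\}\to(0,a]$, define an estimator $\bde^\be$ of $\q$ by
\begin{align*}
\de_i^\be={Z_i+\be(Z_i)\over\sum_{l=1}^m\{Z_l+\be(Z_l)\}}.
\end{align*}
Put $A=ma$, $D=T+A$, and
\begin{align*}
F(z)&=z[\psi(z)-\log\{z-1+\be(z-1)\}]+\be(z)-{1\over2},\\
G(z)&=F(z)+{(A-1)\{a-\be(z)\}-z\{\be(z)-\be(z-1)\}\over D}.
\end{align*}

\begin{lem}
\label{lem:risk}
Let $Z_i^+\sim\Bin(M,q_i)$. Then
\begin{align}
E_\p[L(\bde^\be,\q)]\le S+{1\over M}\sum_{i=1}^m\{E[G(Z_i^+)]-h(q_i)\}, \label{eq:risk}
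\end{align}
where
\begin{align*}
S=\log D-\psi(M)-{A-m/2\over M}={m-1\over2M}-{Q(ma)\over M^2}+O(N^{-3})
\end{align*}
uniformly in $N'$. If $\be\equiv a$, then $G=F$ and (\ref{eq:risk}) is an equality.
\end{lem}

For small counts, we use $\be_0(0)=0.49$, $\be_0(1)=0.9$, and $\be_0(z)=2/3$ for $z\ge2$. Let $e(1)=5/9$, $e(2)=-1/4$, and $e(z)=0$ otherwise.

\begin{lem}
\label{lem:F}
\hfill
\begin{itemize}
\item[{\rm(i)}] Let $z\ge1$ and $b=\be(z-1)$. Then
\begin{align*}
F(z)&\le\be(z)-b+{Q(b)\over z}+{1\over z^2}&&\text{if $b\ge1/2$},\\
F(z)&\ge\be(z)-b+{Q(b)\over z}-{(b-1)^3\over3z^2}&&\text{if $b\ge1$}.
\end{align*}
\item[{\rm(ii)}] If $\be=\be_0$, then $F(z)-e(z)\le-1/\{100(z+1)\}$ for all $z\ge0$.
\item[{\rm(iii)}] If $M\ge20$, then $E[e(Z_i^+)]\le h(q_i)$.
\end{itemize}
\end{lem}

\subsection{Minimax risks and least favorable priors}
\label{subsec:minimax}
However large $N$ is, some rows may contain only a few observations. We therefore need an auxiliary bound which holds for every sample size. Let $w(0)=0.01$, $w(1)=0.694$, $w(2)=0.447$, and $w(x)=1/2$ for $x\ge3$.

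\begin{lem}
\label{lem:finite}
\hfill
\begin{itemize}
\item[{\rm(i)}] If $N\ge3$ and $X^+\sim\Bin(N+1,q)$, then $E[w(X^+)]\le1/2$.
\item[{\rm(ii)}] For all integers $k\ge2$ and $x\ge0$, we have $xr_k(x-1)<(k-1)w(x)$.
\end{itemize}
\end{lem}

Our first theorem treats the ordinary multinomial problem. Expanding in powers of $1/N$ turns it into (\ref{eq:intro}).

\begin{thm}
\label{thm:direct}
Fix $m\ge2$, and let
\begin{align*}
r_m^0(N)={m-1\over2(N+1)}-{Q(m\al)\over(N+1)^2}.
\end{align*}
Then, for all sufficiently large $N$,
\begin{align*}
r_m^0(N)+cN^{-2-\ga}\le\underline r_m(N)\le r_m(N)\le r_m^0(N)+CN^{-2-\ga}.
\end{align*}
\end{thm}

The upper bound is achieved by $\bde^\be$, where $\be(z)=\be_0(z)$ for $z\le1$ and
\begin{align}
\be(z)=\max\Big\{{2\over3},\ \al-{4\over5}\,{1+2m\al z/(N+1)\over1+(z/\La)^\ga}\Big\},\qquad z\ge2, \label{eq:beta1}
\end{align}
with a sufficiently large constant $\La=\La(m)$.

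\begin{thm}
\label{thm:aggregated}
Fix $m,n\ge2$, let $a$ be given by (\ref{eq:a}), and let
\begin{align*}
R^0(N,N')={m-1\over2(N+N'+1)}+{m(n-1)\over2(N+1)}-{Q(ma)\over(N+N'+1)^2}.
\end{align*}
There exists $N_0$ such that, for all $N\ge N_0$ and all $N'\ge0$,
\begin{align*}
R^0(N,N')+cN^{-2-\ga}\le\underline R(N,N')\le R(N,N')\le R^0(N,N')+CN^{-2-\ga}.
\end{align*}
\end{thm}

Here the upper bound is achieved by a product $\de_{i,j}=\de_i^\be\de_{j|i}$. In the first factor, $\be(z)=\be_0(z)$ for $z\le1$ and
\begin{align}
\be(z)=a-\Big(a-{2\over3}\Big)\min\Big\{1,\Big({\lceil\La'\tau\rceil\over z}\Big)^\ga\Big\},\qquad z\ge2. \label{eq:beta2}
\end{align}
The second factor is computed from the $X_i$ direct observations in row $i$. It is the estimator of Theorem \ref{thm:direct} for $n$ cells if $X_i\ge x_0$, and a minimax estimator for $n$ cells if $X_i<x_0$. The constants $\La'$ and $x_0$ depend only on $n$.

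The two theorems are precise enough to identify the optimal procedures. Let $\Pi_\infty$ be the weak limit of $\Pi_a$ as $a\to\infty$, under which $q_i=1/m$ for all $i$.

\begin{thm}
\label{thm:structure}
Fix $m\ge2$ and $n\ge1$.
\begin{itemize}
\item[{\rm(i)}] For all sufficiently large $N$, uniformly in $N'$, every minimax estimator $\bde^*$ satisfies
\begin{align*}
\int_\Th E_\p[\|N(\bde^*-\pbh)\|_1^2]\,d\Pi_a(\p)\le CN^{-\ga}.
\end{align*}
\item[{\rm(ii)}] Let $N\to\infty$, and let $N'$ vary in such a way that $a\to a_\infty\in[\al,\infty]$. If the priors $\pi_N$ have Bayes risks $R(N,N')-o(N^{-2})$, then $\pi_N$ converges weakly to $\Pi_{a_\infty}$. In particular, every sequence of least favorable priors has this limit. In the ordinary multinomial problem, the limit is $\Dir(1+1/\sqrt6,\dots,1+1/\sqrt6)$.
\end{itemize}
\end{thm}

\begin{remark}
When $N'=O(N)$, a fixed change in either pseudo-count moves (\ref{eq:bayes}) by an amount of order $1/N$. Thus part (i) of Theorem \ref{thm:structure} singles out both $a$ and $\al$. The Jeffreys prior corresponds instead to $n/2$ and $1/2$. By (\ref{eq:a}), the minimax pseudo-count for the rows is $n\al$ when $N'=0$, and it grows almost in proportion to $(N+N')/N$.
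\end{remark}

\begin{remark}
The exponent of the remainder has a simple interpretation. Under $\Dir(\al,\dots,\al)$, the region in which some probability is $O(1/N)$ has mass of order $N^{-\al}$. On this region, the risk departs from its interior value by order $1/N$. The product is $N^{-2-\ga}$. We determine the exact order of this term, but not its coefficient.
\end{remark}

\section{Proofs}
\label{sec:proofs}
We shall use the standard inequalities
\begin{gather}
0<\psi(z)-\log z+{1\over2z}+{1\over12z^2}<{1\over120z^4}, \label{eq:psi1}\\
{1\over24z^2}-{7\over960z^4}<\psi\Big(z+{1\over2}\Big)-\log z<{1\over24z^2}, \label{eq:psi2}
\end{gather}
valid for $z>0$. Since $-\log(1-t)\le t+t^2/\{2(1-t)\}$ for $0\le t<1$, it follows from (\ref{eq:psi1}) that
\begin{align}
z\{\psi(z)-\log(z-u)\}\le u-{1\over2}+{1\over z}\Big\{{u^2\over2(1-u/z)}-{1\over12}+{1\over120z^2}\Big\},\qquad 0\le u<z. \label{eq:psi3}
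\end{align}

\bigskip

\noindent
{\bf Proof of Lemma \ref{lem:binomial}.} \ \ Part (i) follows by comparing binomial probabilities. For part (ii), the derivative of $E[\psi(W+1)]$ with respect to $q$ is $\{1-(1-q)^{M-1}\}/q$, and its value at $q=1$ is $\psi(M)$. Hence
\begin{align*}
E[\psi(W+1)]-\psi(M)=-\sum_{l=1}^{M-1}{(1-q)^l\over l}=\log q+\sum_{l=M}^\infty{(1-q)^l\over l}.
\end{align*}
Multiplying by $Mq$ and using part (i) gives the identity. The bound on $h$ follows from $1/l\le1/M$.

For part (iii), we may assume by continuity that $0<q<1$. Let $s=Mq/(1-q)$, $\mu=M/(M+1)$, and $b=b_2(M-1)/(2M)$. Writing $1/l=\int_0^1v^{l-1}dv$ and using Jensen's inequality, we obtain
\begin{align*}
{h(q)\over(1-q)^M}=s\int_0^1{Mv^{M-1}\over s+M(1-v)}dv\ge{s\over s+\mu}\ge s\{2\sqrt b-b(s+\mu)\}\ge b_1s-bs^2,
\end{align*}
where the last step is (\ref{eq:b12}). The right-hand side times $(1-q)^M$ is $b_1P(W^+=1)-b_2P(W^+=2)$.
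\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Lemma \ref{lem:risk}.} \ \ Let $d(z)=\{z+\be(z)\}/D$. Since $\log\sum_id(Z_i)\le\sum_id(Z_i)-1$,
\begin{align*}
L(\bde^\be,\q)\le\sum_{i=1}^m\Big\{q_i\log{q_i\over d(Z_i)}-q_i+d(Z_i)\Big\},
\end{align*}
with equality if $\be\equiv a$. By Lemma \ref{lem:binomial}, $M$ times the expectation of the $i$th term equals $E[J(Z_i^+)]-h(q_i)$, where
\begin{align*}
J(z)&=z\{\psi(z)-\psi(M)-\log d(z-1)-1\}+(M-z)d(z)+zd(z-1)\\
&=z\Big\{\log D-\psi(M)-{A\over D}\Big\}+{1\over2}-{(A-1)a\over D}+G(z).
\end{align*}
We sum over $i$ and use $\sum_iE[Z_i^+]=M$ and $A/D+A(A-1)/(MD)=A/M$. This gives (\ref{eq:risk}). Finally, by (\ref{eq:psi1}) and $D=M+A-1$,
\begin{align*}
\log D-\psi(M)={A-1/2\over M}-{Q(A)\over M^2}+O\Big({A^3\over M^3}\Big),
\end{align*}
and $A/M\le C/N$.
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Lemma \ref{lem:F}.} \ \ With $t=(b-1)/z$, we have
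\begin{align*}
F(z)=z\{\psi(z)-\log z\}-z\log(1+t)+\be(z)-1/2.
\end{align*}
The quantity $t-t^2/2-\log(1+t)$ lies in $[-t^3/3,0]$ if $t\ge0$ and is at most $|t|^3$ if $-1/2\le t\le0$. Together with (\ref{eq:psi1}), this proves part (i).

For part (ii), direct evaluation gives $F(0)=-0.01$, $F(1)-e(1)<-0.019$, and $F(2)-e(2)<-0.021$. For $z\ge3$, (\ref{eq:psi3}) with $u=1/3$ gives $zF(z)\le1/16-1/12+1/1080<-0.019$.

Part (iii) follows from Lemma \ref{lem:binomial} (iii), because $5/9+1/8<\sqrt{19/40}$.
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Lemma \ref{lem:finite}.} \ \ For $q<1$ and $s=(N+1)q/(1-q)$,
\begin{align*}
E[w(X^+)]-{1\over2}=(1-q)^{N+1}\Big\{-0.49+0.194s-0.053{N\over2(N+1)}s^2\Big\}.
\end{align*}
This is negative since $0.194^2<4(0.49)(0.053)(3/8)$, which proves part (i).

Part (ii) is clear for $x=0$. It holds for $x=1$ since $r_k(0)=\log k\le(k-1)\log2$. We divide the rest of the proof into three cases.

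\medskip
\noindent
{\it Case 1: $x=2$ or $x=3$.} \ \ Let $H(\q)=-\sum_iq_i\log q_i$, and let $\sigma_2$ and $\sigma_3$ be the elementary symmetric polynomials of degrees $2$ and $3$ in $q_1,\dots,q_k$. For $\q=((1+t)/2,(1-t)/2)$, we have $\log2-H(\q)=\sum_{l\ge1}t^{2l}/\{2l(2l-1)\}\le t^2\log2$, that is, $H(\q)\ge q_1q_2\log16$. The chain rule for entropy then gives, for every $k$,
\begin{align}
H(\q)\ge(\log16)\sum_{j=1}^{k-1}{q_j(q_{j+1}+\dots+q_k)\over q_j+\dots+q_k}\ge\sigma_2\log16. \label{eq:entropy}
\end{align}

With one observation, assign $4/(k+3)$ to the observed cell and $1/(k+3)$ to each other cell. The risk is $\log\{(k+3)/4\}+\sigma_2\log16-H(\q)\le(k-1)\log(5/4)$, and $2\log(5/4)<w(2)$.

With two observations, let $u>\max\{1,(k-2)/4\}$, $u_1=(u-1)/(k-1)$, and $u_2=u/2-(k-2)/8$. If the observations coincide, assign $1/u$ to their cell and $u_1/u$ to each other cell. Otherwise, assign $u_2/u$ to each observed cell and $1/(4u)$ to each other cell. The risk is
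\begin{align*}
\log u-H(\q)-\log(u_1u_2^2)\sum_{i\ne j}q_i^2q_j+3\sigma_3\log16.
\end{align*}
Since $\sigma_2=\sum_{i\ne j}q_i^2q_j+3\sigma_3$, (\ref{eq:entropy}) shows that this is at most $\log u$ if $u_1u_2^2\ge1/16$. For $u=\exp t$ with $t=(k-1)/6$,
\begin{align*}
24u_1u_2^2={\exp t-1\over t}\Big(\exp t-{3t\over2}+{1\over4}\Big)^2>{3\over2}.
\end{align*}
Indeed, the value exceeds $1.518$ if $k=2$, and it is at least $(7/6)(1.14)^2>1.516$ if $k\ge3$. Thus a slightly smaller $u$ also satisfies the condition, and $r_k(2)<(k-1)/6$.

\medskip
\noindent
{\it Case 2: $k=2$ and $x\ge4$.} \ \ In this case we write $M=x$. We use a variant of the rule of Braess and Sauer (2004). If the count of the first cell is $z\in\{0,\dots,M-1\}$, estimate its probability $q$ by $d(z)$, where
\begin{align*}
d(0)=1-\exp\Big(-{1\over2M}\Big),\qquad d(1)={2\over M+1/2},\qquad d(z)={z+3/4\over M+1/2}\quad(2\le z\le M-3),
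\end{align*}
and $d(M-1-z)=1-d(z)$. By Lemma \ref{lem:binomial}, $M$ times the risk is
\begin{align}
{1\over2}+E[\Phi(W^+)]-h(q)-h(1-q),\qquad\Phi(z)=\phi(z)+\phi(M-z)+{1\over2}-\omega, \label{eq:binary}
\end{align}
where
\begin{align*}
\phi(z)=z[\psi(z)-\log\{(M+1/2)d(z-1)\}],\qquad\omega=M\{\psi(M+1)-\log(M+1/2)\}>0.
\end{align*}
We have $\Phi(0)=-M\log\{1-d(0)\}-1/2=0$. By (\ref{eq:psi3}) with $u=1/4$, we have $\phi(z)<-1/4$ for $3\le z\le M-2$. Therefore $\Phi(z)<0$ for $3\le z\le M-3$.

Suppose that $M\ge5$. Since $\phi(2)=2\{\psi(2)-\log2\}<-0.5407$, we have $\Phi(2)<-b_2$ with $b_2=0.2906$. From $1/d(0)\le2M+1/2+1/(24M)$ and (\ref{eq:psi2}),
\begin{align*}
\phi(1)&\le\psi(1)+\log2-{1/2-1/(24M)\over2M+1}<0.116-{0.223\over M},\\
\phi(M-1)&\le{M-1\over24(M-3/2)^2}<{0.069\over M},\qquad\omega>{0.034\over M}.
\end{align*}
Hence $\Phi(1)<b_1$ with $b_1=0.616-0.18/M$. Condition (\ref{eq:b12}) holds, because its left-hand side is at most $0.7613-0.42/M$ and its right-hand side is at least $0.7623\sqrt{1-1/M}\ge0.7623-0.41/M$.

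If $M=4$, then $\Phi(1)=0.5713\dots$ and $\Phi(2)=-0.5896\dots$. Thus $\Phi(1)<b_1$ and $\Phi(2)<-2b_2$ with $b_1=0.572$ and $b_2=0.294$, which also satisfy (\ref{eq:b12}).

Now, for each $M\ge4$, decrease $d(0)$ slightly, keeping $d(M-1)=1-d(0)$. This makes $\Phi(0)$ negative and preserves the strict inequalities above. Since $\Phi(z)=\Phi(M-z)$, applying Lemma \ref{lem:binomial} (iii) to both $q$ and $1-q$ bounds (\ref{eq:binary}) by
\begin{align*}
1/2+\Phi(0)\{q^M+(1-q)^M\}\le1/2+2^{1-M}\Phi(0)<1/2.
\end{align*}

\medskip
\noindent
{\it Case 3: $k\ge3$ and $x\ge4$.} \ \ Let $\bar q_j=q_j+\dots+q_k$. For $j<k$, estimate $q_j/\bar q_j$ by the binary minimax rule based on the observations in cells $j,\dots,k$, and multiply these estimates to obtain an estimator of $\q$. By the chain rule and Lemma \ref{lem:binomial} (i), $x$ times its risk is at most
\begin{align*}
\sum_{j=1}^{k-1}E[W_j^+r_2(W_j^+-1)],\qquad W_j^+\sim\Bin(x,\bar q_j).
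\end{align*}
The first term is $xr_2(x-1)<1/2$. Each other term is at most $E[w(W_j^+)]\le1/2$, by the result for $k=2$ and part (i).
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:direct}.} \ \ Here $M=N+1$, $a=\al$, and $S=r_m^0(N)+O(N^{-3})$.

\medskip
\noindent
{\it Lower bound.} \ \ Let $\al'=(m-1)\al$, and let $B$ denote the beta function. By the equality case of Lemma \ref{lem:risk},
\begin{align*}
\underline r_m(N)=S+{m\over M}E[F(Z^+)-h(q)],
\end{align*}
where $\be\equiv\al$, $q\sim{\rm Beta}(\al,\al')$, and $Z^+\mid q\sim\Bin(M,q)$. We have
\begin{align*}
P(Z^+=z)={1\over B(\al,\al')}{\Ga(z+\al)\over z!}{\Ga(M-z+\al')\over(M-z)!}{M!\over\Ga(M+\al+\al')}.
\end{align*}
Since $\al'>1$, the quantity $M^\al P(Z^+=z)$ is at most $C\Ga(z+\al)/z!$. For fixed $z$, it converges to $\Ga(z+\al)/\{z!B(\al,\al')\}$. By Lemma \ref{lem:F} (i) and $Q(\al)=0$,
\begin{align*}
-\ga^3/(3z^2)\le F(z)\le1/z^2,\qquad z\ge1.
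\end{align*}
Moreover, $\Ga(z+\al)/\{\Ga(\al)z!\}=\prod_{l=1}^z(1+\ga/l)\le\al z^\ga$ for $z\ge1$, so the dominated convergence theorem applies to $M^\al E[F(Z^+)]$. Also,
\begin{align*}
E[h(q)]=M\sum_{l=M}^\infty{B(\al+1,l+\al')\over lB(\al,\al')}\sim{\Ga(\al+1)\over(\al+1)B(\al,\al')}M^{-\al}.
\end{align*}
It follows that $M^{2+\ga}\{\underline r_m(N)-S\}\to m\Ga(\al)\kappa/B(\al,\al')$, where
\begin{align*}
\kappa=\sum_{z=0}^\infty{\Ga(z+\al)\over\Ga(\al)z!}F(z)-{\al\over\al+1}\ge\al-{1\over2}-{\al\ga^3\over3}\Big(1+{1\over1-\ga}\Big)-{\al\over\al+1}>0.23.
\end{align*}
This proves the lower bound.

\medskip
\noindent
{\it Upper bound.} \ \ For $0<z\le M$, let
\begin{align*}
y(z)={4/5\over1+(z/\La)^\ga},\qquad\eta(z)=\Big(1+{2Az\over M}\Big)y(z),
\end{align*}
so that (\ref{eq:beta1}) reads $\be=\max\{2/3,\al-\eta\}$. We have
\begin{align}
zy'(z)=-\ga y(z)\{1-5y(z)/4\}. \label{eq:logistic}
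\end{align}
The functions $\eta$, $z\eta'$, and $z^2\eta''$ are bounded uniformly in $\La$ and $M$. Since $\al-2/3<4/5$, there is a number $z_\La>0$, proportional to $\La$, such that $y(z_\La)=\al-2/3$. We take $\La$ so large that $z_\La\ge3$. Then $\be(z)=\be_0(z)$ for $z\le z_\La$. By Lemma \ref{lem:risk} and Lemma \ref{lem:F} (iii), it is enough to show that, for a suitable fixed $\La$ and all large $M$,
\begin{align}
G(z)-e(z)\le CM^{-1-\ga},\qquad z=0,\dots,M. \label{eq:goal1}
\end{align}

First suppose that $\be(z)=\be_0(z)$. Then $z\le2$ or $(1+2A)y(z)\ge\al-2/3$, so $z$ is bounded independently of $M$. Since $\be\ge\be_0$ and $F(z)$ decreases in $\be(z-1)$, Lemma \ref{lem:F} (ii) gives $F(z)-e(z)\le-1/\{100(z+1)\}$. As $G(z)-F(z)=O(1/M)$, the left-hand side of (\ref{eq:goal1}) is negative for large $M$.

Next suppose that $\be(z)>\be_0(z)$. Then $z>z_\La$, $\be(z)=\al-\eta(z)$, and $e(z)=0$. The value $G(z)$ decreases in $\be(z-1)\in(0,\al]$, because $z-1+\al\le D$. We may therefore replace $\be(z-1)$ by $\al-\eta(z-1)$, which is at least $1/2$ if $\La$ is large. Write $y=y(z)$ and $t=2Az/M$. By Lemma \ref{lem:F} (i) and Taylor's theorem,
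\begin{align*}
zF(z)\le Q(\al-\eta(z))-z\eta'(z)+C_1/z,
\end{align*}
where $C_1$ does not depend on $\La$ or $M$. Using $Q(\al-\eta)=\eta^2/2-\ga\eta$, (\ref{eq:logistic}), and $y\le4/5$, we obtain
\begin{align*}
Q(\al-\eta(z))-z\eta'(z)&=-\Big({5\ga\over4}-{1\over2}\Big)(1+t)y^2+{t(1+t)\over2}y^2-ty\\
&\le-{y^2\over100}-{3\over5}ty+{2\over5}t^2y.
\end{align*}
Since $y(\cdot)$ is decreasing, $z\{\eta(z)-\eta(z-1)\}\le ty$. Hence
\begin{align*}
z\{G(z)-F(z)\}\le{z\over M}\{(A-1)(1+t)+t\}y\le{t(1+t)\over2}y.
\end{align*}
Adding these bounds gives
\begin{align*}
zG(z)\le-y^2/100+C_1/z+t^2y.
\end{align*}
By (\ref{eq:logistic}) and $2\ga<1$, the function $zy(z)^2$ is increasing. Thus $zy^2\ge z_\La(\al-2/3)^2\ge100C_1$ if $\La$ is large enough. We fix such a $\La$. Then
\begin{align*}
G(z)\le{t^2y\over z}\le{4A^2\La^\ga z^{1-\ga}\over M^2}\le4A^2\La^\ga M^{-1-\ga},
\end{align*}
and (\ref{eq:goal1}) is proved.
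\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:aggregated}.} \ \ Given $q_i$, let $Z_i^+$ be the number of successes in $M$ independent trials with success probability $q_i$. Let $X_i^+$ be the number of successes among the first $N+1$ of them. Then $E[X_i^+\mid Z_i^+]=Z_i^+/\tau$.

\medskip
\noindent
{\it Lower bound.} \ \ In this part, expectations include integration with respect to $\Pi_a$. Since $\brho_i$ is independent of $(\q,X_i)$, it follows from (\ref{eq:chain}), Lemma \ref{lem:binomial} (i), and Lemma \ref{lem:risk} with $\be\equiv a$ that
\begin{align}
\underline R(N,N')=S+{m\over M}E[F(Z_1^+)-h(q_1)]+{m\over N+1}E[X_1^+\underline r_n(X_1^+-1)]. \label{eq:lower}
\end{align}
By Lemma \ref{lem:F} (i) and Theorem \ref{thm:direct}, for all integers $z,x\ge0$,
\begin{align*}
F(z)&\ge{Q(a)\over z+1}-{2a^3\over(z+1)^2},\\
x\underline r_n(x-1)&\ge{n-1\over2}-{Q(n\al)\over x+1}+{c\over(x+1)^{1+\ga}}-{C\over(x+1)^2}.
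\end{align*}
For $W\sim\Bin(K,q)$, Jensen's inequality and Lemma \ref{lem:binomial} (i) give
\begin{align*}
{1\over Kq}-{1\over(Kq)^2}\le E\Big[{1\over W+1}\Big]\le{1\over Kq},\qquad E\Big[{1\over(W+1)^2}\Big]\le{2\over(Kq)^2}.
\end{align*}
In addition, $h(q)\le(1-q)^M\le(Mq)^{-2}$, and
\begin{align*}
E[q_1^{-2}]={(ma-1)(ma-2)\over(a-1)(a-2)}\le C
\end{align*}
because $a\ge2\al>2$. We substitute these bounds into (\ref{eq:lower}) and use $X_1^+\le N+1$ and $a/M\le C/N$. The result is
\begin{align*}
\underline R(N,N')\ge S+{m(n-1)\over2(N+1)}+m\Big\{{Q(a)\over M^2}-{Q(n\al)\over(N+1)^2}\Big\}E[q_1^{-1}]+cN^{-2-\ga}-CN^{-3}.
\end{align*}
The expression in braces vanishes by (\ref{eq:a}), and the lower bound follows.

\medskip
\noindent
{\it Upper bound.} \ \ We first treat the estimation within rows. Let $\bar r(x)$ be the maximum risk of the within-row estimator for sample size $x$, and let
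\begin{align*}
U(x)=(n-1)w(x)-x\bar r(x-1).
\end{align*}
By the proof of Theorem \ref{thm:direct}, we can choose $x_0$ so that $U(x)\ge Q(n\al)/x-Cx^{-1-\ga}>0$ for $x>x_0$. By Lemma \ref{lem:finite} (ii), $U(x)>0$ for $x\le x_0$ as well. Therefore, for a sufficiently large constant $C_2$ and all integers $x\ge0$,
\begin{align*}
U(x)\ge{Q(n\al)\over f(x)},\qquad f(x)=x+C_2(x+1)^{1-\ga}.
\end{align*}
By Lemma \ref{lem:binomial} (i) and Lemma \ref{lem:finite} (i), for $N\ge3$,
\begin{align}
q_iE_\p[L((\de_{j|i})_j,\brho_i)]\le{E[X_i^+\bar r(X_i^+-1)]\over N+1}\le{n-1\over2(N+1)}-{Q(n\al)\over N+1}E\Big[{1\over f(X_i^+)}\Big]. \label{eq:within}
\end{align}
The function $f$ is positive and concave on $[0,\infty)$, so $1/f$ is convex. Jensen's inequality conditional on $Z_i^+$ and (\ref{eq:a}) give
\begin{align*}
{Q(n\al)\over N+1}E\Big[{1\over f(X_i^+)}\Big]\ge{E[V(Z_i^+)]\over M},\qquad V(z)={Q(a)\over\tau f(z/\tau)}.
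\end{align*}
Combining this with (\ref{eq:chain}), Lemma \ref{lem:risk}, and Lemma \ref{lem:F} (iii), we obtain
\begin{align*}
E_\p[L(\bde,\p)]\le S+{m(n-1)\over2(N+1)}+{1\over M}\sum_{i=1}^mE[G(Z_i^+)-e(Z_i^+)-V(Z_i^+)].
\end{align*}
In view of (\ref{eq:a}), it remains to show that the function (\ref{eq:beta2}) satisfies
\begin{align}
G(z)-e(z)-V(z)\le CQ(a)N^{-\ga}/M,\qquad z=0,\dots,M, \label{eq:goal2}
\end{align}
for a suitable fixed $\La'\ge10$, all large $N$, and all $N'$. Put $z_0=\lceil\La'\tau\rceil$.

If $z\le z_0$, then $F(z)-e(z)\le0$ by Lemma \ref{lem:F} (ii), so $G(z)-e(z)\le CQ(a)/M$. On the other hand, $V(z)\ge Q(a)/\{\tau f(\La'+1)\}$. Since $M/\tau=N+1$, the left-hand side of (\ref{eq:goal2}) is negative for large $N$, uniformly in $N'$.

If $z>z_0$, let $v=\{z_0/(z-1)\}^\ga\in(0,1]$ and $\mu=z/\tau\ge1$. Since $Q$ is convex and $Q(2/3)<0$, we have $Q(\be(z-1))\le(1-v)Q(a)$. For $a\ge2\al$, we have $Q(a)>1$ and $\ga(a-2/3)\le0.6Q(a)$. Hence
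\begin{align*}
0\le\be(z)-\be(z-1)\le{\ga(a-2/3)v\over z-1}\le{2Q(a)v\over3z}.
\end{align*}
Lemma \ref{lem:F} (i) and the definition of $V$ now give
\begin{align*}
zF(z)\le Q(a)\Big(1-{v\over3}\Big)+{1\over z},\qquad zV(z)={Q(a)\mu\over f(\mu)}\ge Q(a)(1-2C_2\mu^{-\ga}).
\end{align*}
Note that $1/z\le\mu^{-\ga}\le(\La')^{-\ga}v$. We fix $\La'$ such that $(2C_2+1)(\La')^{-\ga}\le1/12$. Then $F(z)-V(z)\le-Q(a)v/(4z)$. Since $G(z)-F(z)\le Aav/M\le C_3Q(a)v/M$ for a constant $C_3$,
\begin{align*}
G(z)-V(z)\le Q(a)v\Big({C_3\over M}-{1\over4z}\Big).
\end{align*}
The right-hand side is positive only if $z>M/(4C_3)$, and in that case $v\le CN^{-\ga}$. This proves (\ref{eq:goal2}).
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:structure}.} \ \ Let a prior have posterior mean $\bar\p$. The integrated risk of any estimator $\bde$ exceeds the Bayes risk by
\begin{align}
E[L(\bde,\bar\p)]\ge{1\over2}E[\|\bde-\bar\p\|_1^2], \label{eq:pinsker}
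\end{align}
where we have used Pinsker's inequality. For the prior $\Pi_a$ and the estimator $\bde^*$, the excess is at most $R(N,N')-\underline R(N,N')\le CN^{-2-\ga}$ by Theorems \ref{thm:direct} and \ref{thm:aggregated}. This proves part (i).

For part (ii), by compactness it is enough to identify the limit $\pi$ of a weakly convergent subsequence. From now on, $E$ refers to the joint law of $(\p,\X,\Y)$ under $\pi_N$. Let $\bde$ be the estimator constructed for the upper bound in Theorem \ref{thm:direct} if $n=1$, and in Theorem \ref{thm:aggregated} if $n\ge2$. Its maximum risk is $R(N,N')+o(N^{-2})$, so (\ref{eq:pinsker}) gives $E[\|\bde-\bar\p\|_1]=o(1/N)$. Consequently,
\begin{align}
E[g_N(\X,\Y)(p_{i,j}-\de_{i,j})]\to0\qquad\text{whenever $\max|g_N|=O(N)$}. \label{eq:replace}
\end{align}

\medskip
\noindent
{\it The law of $\q$ when $a_\infty<\infty$.} \ \ In this case $T=O(N)$. Let $x^{(l)}=x(x-1)\cdots(x-l+1)$. For a fixed multi-index $\nu=(\nu_i)$, put $W_\nu=\prod_iZ_i^{(\nu_i)}/T^{(|\nu|)}\in[0,1]$. Then
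\begin{align*}
E_\p[W_\nu]=\q^\nu,\qquad E_\p[W_\nu Z_i]=\q^\nu\{\nu_i+(T-|\nu|)q_i\}.
\end{align*}
By (\ref{eq:replace}),
\begin{align}
\int\q^\nu\{(|\nu|+ma)q_i-\nu_i\}d\pi_N=E[W_\nu\{(T+ma)q_i-Z_i\}]=E[W_\nu\xi_i]+o(1), \label{eq:moment1}
\end{align}
where
\begin{align*}
\xi_i=(T+ma)\de_i^\be-Z_i=\be(Z_i)+\de_i^\be\sum_{l=1}^m\{a-\be(Z_l)\}.
\end{align*}
The variable $\xi_i$ is uniformly bounded and is at least $0.49$. Moreover, $\xi_i-a\to0$ as $\min_lZ_l\to\infty$.

Expand $(1-q_i)^s=(\sum_{l\ne i}q_l)^s$ into monomials, where $s$ is a positive integer. Then (\ref{eq:moment1}) and $\xi_i\ge0.49$ imply
\begin{align*}
\int(1-q_i)^s\{(s+ma_\infty)q_i-0.49\}d\pi\ge0.
\end{align*}
Letting $s\to\infty$ and using bounded convergence, we find that $\pi(q_i=0)=0$. Hence $\min_lZ_l\to\infty$ in probability, and (\ref{eq:moment1}) yields
\begin{align*}
(|\nu|+ma_\infty)\int\q^\nu q_i\,d\pi=(\nu_i+a_\infty)\int\q^\nu d\pi.
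\end{align*}
This is the moment recursion of $\Dir(a_\infty,\dots,a_\infty)$. It determines the law of $\q$, and it completes the proof if $n=1$.

\medskip
\noindent
{\it The law of $\q$ when $a_\infty=\infty$.} \ \ In this case $n\ge2$ and
\begin{align*}
Q(ma)/M^2=\{m^2+o(1)\}Q(n\al)/(N+1)^2.
\end{align*}
Consider the estimator obtained from $\bde$ by replacing its row factor with a minimax estimator based on $\Z$. By Lemma \ref{lem:finite} (ii), (\ref{eq:within}), and Jensen's inequality, its risk is at most
\begin{align*}
{m-1\over2M}+{m(n-1)\over2(N+1)}-{Q(n\al)\over N+1}\sum_{i=1}^m{1\over f((N+1)q_i)}.
\end{align*}
Its integrated risk under $\pi_N$ is at least $R^0(N,N')-o(N^{-2})$. For every $\varepsilon>0$ and all large $N$, we have $f((N+1)q)\le(N+1)(q+\varepsilon)$ on $[0,1]$. It follows that $\int\sum_i(q_i+\varepsilon)^{-1}d\pi\le m^2$, and hence that $\int\sum_iq_i^{-1}d\pi\le m^2$. Since $\sum_iq_i^{-1}\ge m^2$ with equality only at the uniform vector, $q_i=1/m$ for all $i$, $\pi$-almost surely.

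\medskip
\noindent
{\it The law within rows.} \ \ Let $n\ge2$. In both cases above, $\pi(q_i=0)=0$, so $X_i\to\infty$ in probability. Now let $\nu=(\nu_{i,j})$ be a multi-index with row sums $\nu_i$, and let $W_\nu=\prod_{i,j}X_{i,j}^{(\nu_{i,j})}/N^{(|\nu|)}$. Put $\xi_{i,j}=(X_i+n\al)\de_{j|i}-X_{i,j}$. As before, this variable is uniformly bounded, is at least $0.49$ when $X_i\ge x_0$, and tends to $\al$ as $\min_lX_{i,l}\to\infty$. The factorial moment calculation and two applications of (\ref{eq:replace}) give
\begin{align}
\int\p^\nu\{(\nu_i+n\al)p_{i,j}-\nu_{i,j}q_i\}d\pi_N&=E[W_\nu\{(X_i+n\al)p_{i,j}-X_{i,j}q_i\}]\nonumber\\
&=E[W_\nu\xi_{i,j}\de_i^\be]+o(1)=E[W_\nu\xi_{i,j}q_i]+o(1). \label{eq:moment2}
\end{align}
Expanding $(1-p_{i,j})^s$ into monomials with $\nu_{i,j}=0$ and $\nu_i\le s$, we obtain
\begin{align*}
\int(1-p_{i,j})^s\{(s+n\al)p_{i,j}-0.49q_i\}d\pi\ge0.
\end{align*}
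Letting $s\to\infty$ shows that $\pi(p_{i,j}=0)=0$. Therefore $\xi_{i,j}\to\al$ in probability, and (\ref{eq:moment2}) yields
\begin{align*}
(\nu_i+n\al)\int\p^\nu p_{i,j}\,d\pi=(\nu_{i,j}+\al)\int\p^\nu q_i\,d\pi.
\end{align*}
These equations determine the ratio of any two moments of $\p$ whose exponents have the same row sums. Together with the moments of $\q$, they determine all moments of $\p$, by the multinomial expansion of $\prod_iq_i^{\nu_i}$. The prior $\Pi_{a_\infty}$ satisfies the same equations and gives $\q$ the same law. Since $\Th$ is compact, $\pi=\Pi_{a_\infty}$.
\hfill$\Box$

\begin{thebibliography}{00}

\bibitem{b1981}
Bickel, P.J. (1981).
Minimax estimation of the mean of a normal distribution when the parameter space is restricted.
{\it The Annals of Statistics}, {\bf 9}, 1301--1309.

\bibitem{bg2026}
Bondaschi, M. and Gastpar, M. (2026).
Batch universal prediction via conditional additive smoothing.
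{\it arXiv preprint arXiv:2610.41859}.

\bibitem{bfss2002}
Braess, D., Forster, J., Sauer, T. and Simon, H.U. (2002).
How to achieve minimax expected Kullback-Leibler distance from an unknown finite distribution.
In {\it Algorithmic Learning Theory}, Springer, 380--394.

\bibitem{bs2004}
Braess, D. and Sauer, T. (2004).
Bernstein polynomials and learning theory.
{\it Journal of Approximation Theory}, {\bf 128}, 187--206.

\bibitem{cb1994}
Clarke, B.S. and Barron, A.R. (1994).
Jeffreys' prior is asymptotically least favorable under entropy risk.
{\it Journal of Statistical Planning and Inference}, {\bf 41}, 37--60.

\bibitem{ez2024}
Erol, H.S.M. and Zheng, L. (2024).
On semi-supervised estimation of discrete distributions under $f$-divergences.
{\it arXiv preprint arXiv:2405.09523}.

\bibitem{g1988}
Grassberger, P. (1988).
Finite sample corrections to entropy and dimension estimates.
{\it Physics Letters A}, {\bf 128}, 369--373.

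\bibitem{h2022}
Hamura, Y. (2022).
Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations.
arXiv preprint. Published in {\it Japanese Journal of Statistics and Data Science}, doi:10.1007/s42081-023-00224-z.

\bibitem{k2011}
Komaki, F. (2011).
Bayesian predictive densities based on latent information priors.
{\it Journal of Statistical Planning and Inference}, {\bf 141}, 3705--3715.

\bibitem{k2012}
Komaki, F. (2012).
Asymptotically minimax Bayesian predictive densities for multinomial models.
{\it Electronic Journal of Statistics}, {\bf 6}, 934--957.

\bibitem{k1998}
Krichevskiy, R.E. (1998).
Laplace's law of succession and universal encoding.
{\it IEEE Transactions on Information Theory}, {\bf 44}, 296--303.

\bibitem{l1980}
Levit, B.Ya. (1980).
On asymptotic minimax estimates of the second order.
{\it Theory of Probability and Its Applications}, {\bf 25}, 552--568.

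\bibitem{p2004}
Paninski, L. (2004).
Variational minimax estimation of discrete distributions under KL loss.
{\it Advances in Neural Information Processing Systems}, {\bf 17}.

\end{thebibliography}
\end{document}
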